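# Partial communication and common knowledge in dynamic epistemic logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velázquez-Quesada (2022) axiomatised an action by which some agents tell everybody what they know about one topic. His theorem concerns arbitrary relational models and a language without common knowledge. This paper extends it in three directions at once. The language has common knowledge. The actions are semi-public and may have several topics, each with its own senders and receivers. The relations may be arbitrary, reflexive, reflexive and symmetric, or equivalences. For each of these four classes a finitary system is shown to be sound and weakly complete, and strongly complete when common knowledge is left out.

The complexity of satisfiability is then determined for every fixed finite set of agents. On the first three classes it is PSPACE-complete without common knowledge and EXPTIME-complete with it. On equivalence relations it is NEXPTIME-complete for two agents and 2EXPTIME-complete for three or more. These last two lower bounds hold already for the original language.

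## 1 Introduction

In epistemic logic (Hintikka 1962), an agent's information is given by a relation linking the possibilities she cannot tell apart. Dynamic epistemic logic (van Ditmarsch et al. 2007) describes learning as a change of these relations. When agents learn from one another, the change is simple to describe: a listener drops the edges that a speaker has already dropped.

Velázquez-Quesada (2022) introduced a *partial* version of this idea. In the action $S_\chi!$, the agents in $S$ address everybody on the topic $\chi$, and only edges between worlds that disagree on $\chi$ can be dropped. His main theorem gives a sound and strongly complete system for this action and distributed knowledge, over arbitrary models. He leaves open the addition of common knowledge, the use of several topics or of a content in place of a topic, and communication that reaches only some agents.

His proof eliminates dynamic modalities from the inside out, and two obstacles prevent its extension. With common knowledge, the modalities cannot be eliminated. On equivalence relations, the usual models of knowledge, the replacement rule that drives the elimination is unsound.

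This paper proves two theorems. Theorem 1 is a completeness theorem that covers common knowledge, semi-public actions with all the features just listed, and four classes of models, including equivalence relations. Theorem 2 gives the exact complexity of satisfiability in every case. It shows that transitivity has a high price. For the original language and three agents, the problem is PSPACE-complete on reflexive and symmetric relations, but 2EXPTIME-complete on equivalence relations.

Section 2 fixes the static setting. Section 3 defines the actions, axiomatises them and discusses related work. Section 4 deals with complexity, and Section 5 concludes. Propositions and facts are proved where they are stated, and the two theorems are proved in the appendix.

## 2 Basic system

Fix a finite non-empty set $A$ of agents and a countably infinite set of atoms. A *group* is a non-empty subset of $A$. The letters $G,H$ range over groups, and braces are often omitted in subscripts.

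**Definition 1 (Models).** A *model* $M=\langle W,R,V\rangle$ has a non-empty set of worlds $W$, a relation $R_i\subseteq W\times W$ for each $i\in A$, and a valuation $V$. Put $R_G:=\bigcap_{i\in G}R_i$ and $R_G(w):=\{u\mid R_Gwu\}$. The letter $\mathsf X$ ranges over four classes:

- $\mathsf K$, all models;
- $\mathsf T$, those with reflexive relations;
- $\mathsf B$, those with reflexive and symmetric relations;
- $\mathsf{S5}$, those with equivalence relations.

**Definition 2 (Static language).** The language $\mathcal L_{D,C}$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid D_G\varphi\mid C_G\varphi,$$
with $K_i:=D_{\{i\}}$. The formula $D_G\varphi$ holds at $w$ when $\varphi$ holds throughout $R_G(w)$. The formula $C_G\varphi$ holds at $w$ when $\varphi$ holds at the end of every non-empty path from $w$ along $\bigcup_{i\in G}R_i$.

**Axiom system.** Table 1 lists the usual principles for distributed knowledge (Fagin et al. 1995).

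| Name | Axiom or rule | Classes |
|---|---|---|
| PR, MP | propositional tautologies, modus ponens | all |
| K$_D$ | $D_G(\varphi\to\psi)\to(D_G\varphi\to D_G\psi)$ | all |
| G$_D$ | from $\varphi$ infer $D_G\varphi$ | all |
| M$_D$ | $D_G\varphi\to D_H\varphi$, for $G\subseteq H$ | all |
| T$_D$ | $D_G\varphi\to\varphi$ | $\mathsf T,\mathsf B,\mathsf{S5}$ |
| B$_D$ | $\varphi\to D_G\neg D_G\neg\varphi$ | $\mathsf B,\mathsf{S5}$ |
| 4$_D$ | $D_G\varphi\to D_GD_G\varphi$ | $\mathsf{S5}$ |

*Table 1: Static axioms and rules.*

## 3 Sharing *something* with *somebody*

### 3.1 The action and its logic

**Operation and modality.** An act of communication has to specify which edges are under discussion and who listens to whom.

**Definition 3 ($\exists\exists\exists$-communication).** A *message* is a triple $(\chi,Z,N)$, where $\chi$ is a formula, $Z\subseteq\{0,1\}^2$, and $N\subseteq A\times A$ is a set of pairs (sender, receiver). An *action* $\alpha$ is a finite set of messages.

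In a model $M$, let $Z^M_\chi$ be the set of pairs $(w,u)$ such that the truth values of $\chi$ at $w$ and $u$ form a pair in $Z$. The model $M^\alpha$ has the worlds and valuation of $M$, and the relations
$$R^\alpha_i:=R_i\setminus\bigcup\big\{\,\overline{R_j}\cap Z^M_\chi \;\big|\; (\chi,Z,N)\in\alpha,\ (j,i)\in N\,\big\}.$$

Three choices of $Z$ are of particular interest.

- With $Z_{\ne}:=\{(0,1),(1,0)\}$, the formula $\chi$ is a *topic*. The action $S_\chi!$ is $\{(\chi,Z_{\ne},S\times A)\}$.
- With $Z=\{(0,0),(1,0)\}$, it is a *content*: only edges into $\neg\chi$-worlds can be dropped.
- With $Z=\{0,1\}^2$, the senders share everything.

The actions are semi-public: all agents are aware of who addresses whom and on what, even if they do not hear what is said.

**Definition 4 (Languages $\mathcal L$ and $\mathcal L^-$).** The language $\mathcal L$ adds formulas $[\alpha]\varphi$ to the grammar of $\mathcal L_{D,C}$, where the formulas in $\alpha$ are themselves in $\mathcal L$. Put $(M,w)\Vdash[\alpha]\varphi$ iff $(M^\alpha,w)\Vdash\varphi$. The fragment in which no $C_G$ occurs is $\mathcal L^-$.

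The language $\mathcal L_{D,[S_\chi!]}$ of Velázquez-Quesada (2022) is the part of $\mathcal L^-$ that uses only actions $S_\chi!$.

**Example 1.** Let the worlds be the four valuations of $p,q$. Let $R_a$ be the identity and $R_b,R_c$ universal. In the action $\alpha=\{(p,Z_{\ne},\{(a,b)\}),(q,Z_{\ne},\{(a,c)\})\}$, agent $a$ talks to $b$ about $p$ and to $c$ about $q$. Then $R^\alpha_b$ is agreement on $p$, and $R^\alpha_c$ is agreement on $q$. The world where both atoms hold satisfies
$$[\alpha]\big(C_{ab}\,p\wedge C_{ac}\,q\wedge\neg K_cp\wedge C_{abc}(K_bp\vee K_b\neg p)\big).$$

**Properties.** The first two facts make the obstacles mentioned in the introduction precise. Both assume at least two agents $a,b$. In their proofs, any further agent has the identity relation.

**Fact 1.** Together with the $\mathsf{S5}$ axioms, the rule "from $\varphi_1\leftrightarrow\varphi_2$ infer $[S_\chi!]\varphi_1\leftrightarrow[S_\chi!]\varphi_2$" is unsound on $\mathsf{S5}$.

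*Proof.* Let $W=\{w,u,v\}$, with $R_a$ universal, $R_b$ having the classes $\{w\}$ and $\{u,v\}$, and $V(q)=\{w,u\}$. The action $\{b\}_q!$ removes from $R_a$ just the edges between $w$ and $v$. So $[\{b\}_q!](K_aq\to K_aK_aq)$ fails at $w$. But the rule and 4$_D$ make this formula equivalent to $[\{b\}_q!]\top$. ∎

**Fact 2.** The formula $[\{a,b\}_p!]C_{ab}\,q$ has no equivalent in $\mathcal L_{D,C}$, even on $\mathsf{S5}$.

*Proof.* Take $W=\mathbb Z$, with $R_a$-classes $\{2k,2k+1\}$ and $R_b$-classes $\{2k-1,2k\}$. Let every atom be true everywhere, except that $p$ fails at $0$ and $q$ fails at $1$. The action isolates $0$, so the formula holds at the negative integers and fails at the positive ones.

Each static modality quantifies here over the identity, $R_a$, $R_b$ or the universal relation. By induction, a static formula of modal depth $d$ has the same value at any two integers of equal parity and absolute value greater than $d+1$. ∎

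The way round both obstacles is to describe a whole sequence of actions from within the initial model. For $\sigma=\alpha_1\cdots\alpha_k$, write $[\sigma]$ for $[\alpha_1]\cdots[\alpha_k]$, and $M^\sigma$, $R^\sigma_G$ for the resulting model and its relations. The empty sequence $\varepsilon$ is allowed. The *topics* of a sequence are given by
$$\operatorname{top}(\varepsilon):=\emptyset,\qquad \operatorname{top}(\sigma\alpha):=\operatorname{top}(\sigma)\cup\{[\sigma]\chi\mid(\chi,Z,N)\in\alpha\}.$$

**Definition 5 (Sources).** Let $s,t$ be sets of formulas, identified with their characteristic functions. Put $\varepsilon(G,s,t):=G$ and $(\sigma\alpha)(G,s,t):=\sigma(G',s,t)$. Here $G'$ consists of $G$ and all $j$ for which there are $(\chi,Z,N)\in\alpha$ and $i\in G$ with
$$(j,i)\in N\quad\text{and}\quad\big(s([\sigma]\chi),\,t([\sigma]\chi)\big)\in Z.$$

The group $\sigma(G,s,t)$ contains $G$. It depends only on $s\cap\operatorname{top}(\sigma)$ and $t\cap\operatorname{top}(\sigma)$, and can be computed from them in polynomial time.

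**Proposition 1.** Let $s$ and $t$ be the sets of formulas true at the worlds $w$ and $u$ of $M$. Then $R^\sigma_Gwu$ iff $R_{\sigma(G,s,t)}wu$. In particular, $R_A\subseteq R^\sigma_G\subseteq R_G$.

*Proof.* Use induction on $\sigma$, for all $G$. The empty case is trivial. By Definition 3, $R^{\sigma\alpha}_Gwu$ holds iff $R^\sigma_jwu$ holds for each $j\in G$, and also for each $j$ who sends to a member of $G$ in a message $(\chi,Z,N)\in\alpha$ with $(w,u)\in Z^{M^\sigma}_\chi$. The value of $\chi$ in $M^\sigma$ is that of $[\sigma]\chi$ in $M$. So the condition is $R^\sigma_{G'}wu$, and the inductive hypothesis applies. ∎

For $s\subseteq\operatorname{top}(\sigma)$, let $\delta_s$ be the conjunction of the members of $s$ and the negations of the other members of $\operatorname{top}(\sigma)$. Define
$$D^\sigma_G\eta:=\bigwedge_{s,t\subseteq\operatorname{top}(\sigma)}\big(\delta_s\to D_{\sigma(G,s,t)}(\delta_t\to\eta)\big),\qquad E^\sigma_G\eta:=\bigwedge_{i\in G}D^\sigma_{\{i\}}\eta .$$
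By Proposition 1,
$$(M,w)\Vdash D^\sigma_G\eta\quad\text{iff}\quad(M,u)\Vdash\eta\text{ for all }u\in R^\sigma_G(w).\tag{1}$$
Thus $D^\sigma_G$ follows the new edges but evaluates its argument in the old model.

**Axiom system.** The system $\mathsf{L_X}$ consists of the principles for $\mathsf X$ in Table 1 and those in Table 2, for all formulas of $\mathcal L$ and all sequences $\sigma$. The system $\mathsf{L}^-_{\mathsf X}$ omits Fix and Ind, and uses only formulas of $\mathcal L^-$. Neither system has a replacement or necessitation rule for $[\alpha]$.

| Name | Axiom or rule |
|---|---|
| A$_p$ | $[\sigma]p\leftrightarrow p$ |
| A$_\neg$ | $[\sigma]\neg\varphi\leftrightarrow\neg[\sigma]\varphi$ |
| A$_\wedge$ | $[\sigma](\varphi\wedge\psi)\leftrightarrow([\sigma]\varphi\wedge[\sigma]\psi)$ |
| A$_D$ | $[\sigma]D_G\varphi\leftrightarrow D^\sigma_G[\sigma]\varphi$ |
| Fix | $[\sigma]C_G\varphi\to E^\sigma_G([\sigma]\varphi\wedge[\sigma]C_G\varphi)$ |
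| Ind | from $\eta\to E^\sigma_G([\sigma]\varphi\wedge\eta)$ infer $\eta\to[\sigma]C_G\varphi$ |

*Table 2: Axioms and rule for communication and common knowledge.*

**Theorem 1.** Let $\mathsf X\in\{\mathsf K,\mathsf T,\mathsf B,\mathsf{S5}\}$.

1. $\mathsf{L_X}$ is sound and weakly complete for $\mathcal L$ over $\mathsf X$. Every formula satisfiable in $\mathsf X$ has a finite model in $\mathsf X$.
2. $\mathsf L^-_{\mathsf X}$ is sound and strongly complete for $\mathcal L^-$ over $\mathsf X$.

Both statements also hold when the languages and systems are restricted to the actions $S_\chi!$.

The setting of Velázquez-Quesada's theorem is the restricted form of item 2 with $\mathsf X=\mathsf K$. Item 1 cannot in general be improved to strong completeness, since common knowledge is not compact.

### 3.2 Other logics for communication in the literature

The closest later work is that of Galimullin and Velázquez-Quesada (2023). They study invariance and model checking for $S_\chi!$, compare it with public announcements, and add quantification over topics. I know of no earlier axiomatisation of this action with common knowledge, and of no earlier determination of the complexity of its satisfiability problem.

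Common knowledge has been combined with the sharing of *all* of one's information by Ågotnes and Wáng (2017), Baltag and Smets (2020, 2024) and Shi (2025). Their updates preserve equivalence relations, which $S_\chi!$ does not. The semi-public reading events of Baltag and Smets are the actions above with $Z=\{0,1\}^2$. Selecting edges by conditions on their two ends is the idea behind arrow updates (Kooi and Renne 2011).

Several tools used here are borrowed. The rule Ind follows the action rule of Baltag et al. (1998), of which Baltag and Smets (2020) sketch a version for reading events. Pseudo-models are the standard device for distributed knowledge (see Ågotnes and Wáng 2017). Pairing each subformula with the actions that precede it comes from Lutz (2006), and the elimination procedure comes from Pratt (1979).

## 4 The cost of sharing *something*

The *length* of a formula includes the formulas inside its actions. The set $A$ is fixed and is not part of the input.

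**Theorem 2.** Satisfiability is complete for the following complexity classes.

| Models | $\mathcal L^-$ | $\mathcal L$ |
|---|---|---|
| $\mathsf K$, $\mathsf T$ or $\mathsf B$ | PSPACE | EXPTIME |
| $\mathsf{S5}$, one agent | NP | NP |
| $\mathsf{S5}$, two agents | NEXPTIME | NEXPTIME |
| $\mathsf{S5}$, three or more agents | 2EXPTIME | 2EXPTIME |

The lower bounds in the column for $\mathcal L^-$ hold already for $\mathcal L_{D,[S_\chi!]}$ with atomic topics.

This contrasts with public announcements, which do not raise the complexity of epistemic logic on $\mathsf{S5}$ (Lutz 2006). Satisfiability for $\mathcal L_{D,C}$ on $\mathsf{S5}$ is in EXPTIME (Ajspur et al. 2013). Hence, with three or more agents, the time hierarchy theorem excludes any polynomial-time reduction of $\mathsf{S5}$-satisfiability from $\mathcal L_{D,[S_\chi!]}$ to the static language.

The source of hardness is that partial communication defines an "all else being equal" modality. Fix a group $S$ and a finite set $I$ of atoms. For $G\subseteq S$, $J=\{p_1,\dots,p_m\}\subseteq I$ and propositional $\gamma$, put
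$$\mathit{sharp}:=\bigwedge_{p\in I}(D_Sp\vee D_S\neg p),\qquad \Box^J_G\gamma:=[S_{p_1}!]\cdots[S_{p_m}!]D_G\gamma .$$

**Proposition 2.** Let $w$ satisfy $\mathit{sharp}$ in an $\mathsf{S5}$-model. Then $\Box^J_G\gamma$ holds at $w$ iff $\gamma$ holds at every $u\in R_G(w)$ that agrees with $w$ on $J$.

*Proof.* Apply Proposition 1. If $u$ agrees with $w$ on $J$, then $(w,u)$ is a $G$-edge after the actions iff $R_Gwu$. Otherwise it is one iff $R_Swu$, which $\mathit{sharp}$ excludes. The actions do not affect $\gamma$. ∎

Within a single $R_G$-class, these are the ceteris paribus modalities of Grossi et al. (2015), whose logic is NEXPTIME-complete. The two-agent lower bound is an instance of the same phenomenon. A third agent allows much more. An $R_b$-class and an $R_c$-class can each store an exponentially long tape, and their intersection can compare the two tapes cell by cell. Agent $a$ can then range over all the intersections.

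## 5 Summary and further research lines

Partial communication has a complete finitary logic in the presence of common knowledge, several topics and selected receivers, over each of the four classes considered. On three of them the actions add nothing to the complexity of satisfiability. On equivalence relations, the complexity rises from one agent to two and again from two to three. Two questions are not treated here.

- In private communication, some agents are unaware that a conversation takes place. The update then changes the domain, so Proposition 1 needs a replacement.
- For transitive classes without symmetry, such as those of S4 and KD45, the complexity remains to be determined.

## A Appendix

### A.1 Pseudo-models

Every formula is uniquely of the form $[\sigma]\psi$, where $\psi$ does not begin with a dynamic modality. A set $\Sigma$ is *closed* if, with each member written in this way, it contains all of $\operatorname{top}(\sigma)$, and also $[\sigma]\psi'$ for each immediate subformula $\psi'$ of $\psi$. All these formulas are shorter than $[\sigma]\psi$.

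The least closed set containing $\varphi$, its *closure*, has at most $|\varphi|$ members. To see this, prefix each occurrence of a subformula of $\varphi$ with the actions in whose scope it lies. Occurrences inside the messages of $\alpha$ are included, but are not in the scope of that $[\alpha]$. The resulting set is closed and contains $\varphi$.

Fix a closed $\Sigma$. A *type* is a set $t\subseteq\Sigma$ such that, for members of $\Sigma$:

- $[\sigma]p\in t$ iff $[\tau]p\in t$;
- $[\sigma]\neg\psi\in t$ iff $[\sigma]\psi\notin t$;
- $[\sigma](\psi\wedge\psi')\in t$ iff $[\sigma]\psi,[\sigma]\psi'\in t$.

For types $s,t$, write $s\to_Ht$ when the following hold for all $\sigma,G,\psi$:

- if $[\sigma]D_G\psi\in s$ and $\sigma(G,s,t)\subseteq H$, then $[\sigma]\psi\in t$;
- if $[\sigma]C_G\psi\in s$ and $\sigma(\{i\},s,t)\subseteq H$ for some $i\in G$, then $[\sigma]\psi,[\sigma]C_G\psi\in t$.

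If $H\subseteq H'$, then $s\to_{H'}t$ implies $s\to_Ht$.

**Definition 6 (Pseudo-model).** An *$\mathsf X$-pseudo-model* $Q$ has a non-empty set of nodes, a type $\ell(w)$ for each node $w$, and a primitive relation $R_H$ for each group $H$, such that:

- **(P1)** each $R_H$ has the properties defining $\mathsf X$;
- **(P2)** $H\subseteq H'$ implies $R_{H'}\subseteq R_H$;
- **(P3)** $R_Hwu$ implies $\ell(w)\to_H\ell(u)$.

In $Q$, let $R^\sigma_Gwu$ mean $R_{\sigma(G,\ell(w),\ell(u))}wu$. A *$(\sigma,G)$-path* is a non-empty path along $\bigcup_{i\in G}R^\sigma_{\{i\}}$.

A *demand* of $w$ is a formula $[\sigma]D_G\psi$ or $[\sigma]C_G\psi$ in $\Sigma\setminus\ell(w)$. The first is *met* if some $R^\sigma_G$-successor of $w$ lacks $[\sigma]\psi$. The second is met if some $(\sigma,G)$-path from $w$ ends at a node lacking $[\sigma]\psi$. The pseudo-model is *saturated* if all demands are met.

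Label each world of a model in $\mathsf X$ with the members of $\Sigma$ true at it. By Proposition 1, the result is a saturated $\mathsf X$-pseudo-model. The next two lemmas go in the opposite direction.

**Lemma 1.** For each $\mathsf X$-pseudo-model $Q$ there are a model $M\in\mathsf X$ and a surjection $\pi:M\to Q$ with $\pi[R_H(x)]=R_H(\pi x)$ for all $x$ and $H$. If $Q$ is finite, so is $M$.

*Proof.* The worlds will be pairs, and $\pi$ will be the first projection. Let $p$ be true at $x$ iff some $[\sigma]p$ belongs to $\ell(\pi x)$. Write $\triangle$ for symmetric difference.

For $\mathsf K,\mathsf T,\mathsf B$, take the pairs $(w,F)$ with $F\subseteq A$. Let $R_i$ relate $(w,F)$ to $(u,F')$ when $i\in F\triangle F'$ and $R_{F\triangle F'}wu$. For $\mathsf T$ and $\mathsf B$, add all loops. Then $M\in\mathsf X$. An $H$-edge projects to an $H$-edge by (P2), or by reflexivity if it is a loop. Conversely, if $R_Hwu$, then $(u,F\triangle H)$ is an $H$-successor of $(w,F)$.

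For $\mathsf{S5}$, use a covering by edge parities, a simple relative of the group-based coverings of Otto (2004). Form the undirected multigraph that has an edge labelled $H$ between $w\ne u$ whenever $R_Hwu$. For a finite set $F$ of edges, let $\partial F$ be the set of nodes of odd degree in $F$. Take all pairs $(w,F)$, and let $R_i$ relate $(w,F)$ to $(u,F')$ when
$$\text{every label in }F\triangle F'\text{ contains }i,\quad\text{and}\quad\partial(F\triangle F')=\{w\}\triangle\{u\}.$$
Since $\partial$ commutes with $\triangle$, this is an equivalence relation.

Suppose that the two worlds are related for all $i\in H$. If $w=u$, then $R_Hwu$ by reflexivity. Otherwise $w$ and $u$ are the only nodes of odd degree in the finite graph $F\triangle F'$, so they lie in the same component. They are thus joined by a path whose labels all include $H$, and (P1) and (P2) give $R_Hwu$.

Conversely, let $R_Hwu$. If $w=u$, then $(w,F)$ is its own $H$-successor. Otherwise $(u,F\triangle\{e\})$ is one, where $e$ is the edge labelled $H$ between $w$ and $u$. ∎

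**Lemma 2.** Let $Q$ be saturated, and take $M$ and $\pi$ from Lemma 1. For all $\theta\in\Sigma$, $(M,x)\Vdash\theta$ iff $\theta\in\ell(\pi x)$.

*Proof.* Use induction on the length of $\theta$. The cases $[\sigma]p$, $[\sigma]\neg\psi$ and $[\sigma](\psi\wedge\psi')$ follow from the definition of a type.

Let $\theta$ be $[\sigma]D_G\psi$ or $[\sigma]C_G\psi$. The inductive hypothesis covers $\operatorname{top}(\sigma)$ and $[\sigma]\psi$. So, by Proposition 1, $R^\sigma_Hxy$ holds in $M$ iff $R_{\sigma(H,\ell(\pi x),\ell(\pi y))}xy$ does. With Lemma 1, this gives
$$\pi[R^\sigma_H(x)]=R^\sigma_H(\pi x)\quad\text{for every }x\text{ and }H.$$
Hence $R^\sigma_G$-steps and $(\sigma,G)$-paths can be both projected and lifted.

If $\theta\in\ell(\pi x)$, then by (P3) every relevant step or path from $\pi x$ ends at a node containing $[\sigma]\psi$. So $\theta$ holds at $x$. If $\theta\notin\ell(\pi x)$, lifting a step or path that meets the demand shows that $\theta$ fails at $x$. ∎

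When $\Sigma$ is finite, define a finite structure $U$ as follows.

- For $\mathsf K$, the nodes are all types, each labelled by itself, and $R_H$ is $\to_H$.
- For $\mathsf T$, keep only the types with $t\to_At$.
- For $\mathsf B$, take the nodes for $\mathsf T$, and let $R_Hst$ mean that $s\to_Ht$ and $t\to_Hs$.
- For $\mathsf{S5}$, a node is a tuple $(t,(T_H)_H)$, labelled $t$. Each $T_H$ is a set of types with $t\in T_H$ and $s\to_Hs'$ for all $s,s'\in T_H$. Two nodes are $R_H$-related when they have the same $T_{H'}$ for every group $H'\subseteq H$.

In each case (P1)–(P3) hold in $U$ and in all its restrictions to subsets of nodes.

**Lemma 3.** Let $\Sigma$ be finite. Every $\mathsf X$-pseudo-model $Q$ has a map $h:Q\to U$ that preserves labels and all $R_H$. A demand met at $w$ in $Q$ is met at $h(w)$ in $h[Q]$, the restriction of $U$ to the image of $h$.

*Proof.* For $\mathsf K,\mathsf T,\mathsf B$, take $h=\ell$. For $\mathsf{S5}$, take $h(w)=(\ell(w),(\ell[R_H(w)])_H)$, which is a node by (P1) and (P3). If $R_Hwu$ and $H'\subseteq H$, then $R_{H'}(w)=R_{H'}(u)$, so $R_H$ is preserved. A map preserving labels and all $R_H$ also preserves all $R^\sigma_G$, which gives the last claim. ∎

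### A.2 Proof of Theorem 1 (Systems $\mathsf{L_X}$ and $\mathsf L^-_{\mathsf X}$)

**Soundness.** Fix $M\in\mathsf X$. The static axioms hold throughout $M$, because intersections preserve reflexivity, symmetry and transitivity. Axioms A$_p$, A$_\neg$ and A$_\wedge$ are immediate, and A$_D$ and Fix follow from (1). Rules MP and G$_D$ preserve truth throughout $M$. So does Ind: if its premise holds throughout $M$, then by (1) every $(\sigma,G)$-path from an $\eta$-world ends at a world satisfying $[\sigma]\varphi\wedge\eta$.

**Completeness.** Take either system and a closed subset $\Sigma$ of its language. The nodes of $Q^c$ are the maximal consistent sets. Put $\ell(\Gamma):=\Gamma\cap\Sigma$, and let $R_H\Gamma\Gamma'$ mean $\{\eta\mid D_H\eta\in\Gamma\}\subseteq\Gamma'$.

As for any normal modality, $D_H\eta\in\Gamma$ iff $\eta$ belongs to all $R_H$-successors of $\Gamma$. The standard canonicity arguments give (P1), and M$_D$ gives (P2). Each $\ell(\Gamma)$ is a type by A$_p$, A$_\neg$ and A$_\wedge$.

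Suppose that $\operatorname{top}(\sigma)\subseteq\Sigma$. Each $\Gamma$ contains exactly one $\delta_s$, the one with $s=\Gamma\cap\operatorname{top}(\sigma)$. Unfolding the definition of $D^\sigma_G$ therefore gives, for every formula $\eta$,
$$D^\sigma_G\eta\in\Gamma\quad\text{iff}\quad\eta\in\Gamma'\text{ for all }\Gamma'\in R^\sigma_G(\Gamma).\tag{2}$$
If $R_H\Gamma\Gamma'$ and $\sigma(G,\ell(\Gamma),\ell(\Gamma'))\subseteq H$, then $R^\sigma_G\Gamma\Gamma'$ by (P2). So (2), A$_D$ and (when common knowledge is present) Fix yield (P3). Thus $Q^c$ is a pseudo-model. By (2) and A$_D$, it meets all demands of the form $[\sigma]D_G\psi$.

*Item 2.* Take $\Sigma=\mathcal L^-$. There are no other demands, so $Q^c$ is saturated. By Lindenbaum's lemma and Lemmas 1 and 2, every consistent set is satisfied in a model in $\mathsf X$.

*Item 1.* Let $\varphi$ be consistent, and let $\Sigma$ be its closure. The pseudo-model $h[Q^c]$ of Lemma 3 is finite, has a node containing $\varphi$, and meets all demands $[\sigma]D_G\psi$.

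For each of its nodes $z$ there is a formula $\eta_z$ such that $\eta_z\in\Gamma$ iff $h(\Gamma)=z$. To define it, let $\hat t$ be the conjunction of the members of $t$ and the negations of the members of $\Sigma\setminus t$. For $\mathsf K,\mathsf T,\mathsf B$, take $\eta_t:=\hat t$. For $\mathsf{S5}$ and $z=(t,(T_H)_H)$, take, with $s$ ranging over types,
$$\eta_z:=\hat t\wedge\bigwedge_H\Big(\bigwedge_{s\in T_H}\neg D_H\neg\hat s\ \wedge\bigwedge_{s\notin T_H}D_H\neg\hat s\Big).$$

Suppose that a demand $[\sigma]C_G\psi$ of $h(\Gamma)$ is not met in $h[Q^c]$. Let $Y$ be the set of endpoints of $(\sigma,G)$-paths from $h(\Gamma)$ in $h[Q^c]$. All of them contain $[\sigma]\psi$. Put
$$\eta:=\eta_{h(\Gamma)}\vee\bigvee_{z\in Y}\eta_z.$$
If $\eta\in\Gamma_1$ and $R^\sigma_{\{i\}}\Gamma_1\Gamma_2$ with $i\in G$, then $h(\Gamma_2)\in Y$, so $[\sigma]\psi\wedge\eta\in\Gamma_2$. By (2), the formula $\eta\to E^\sigma_G([\sigma]\psi\wedge\eta)$ belongs to every maximal consistent set, and so it is derivable. Rule Ind now gives $[\sigma]C_G\psi\in\Gamma$, contradicting the fact that this formula is a demand.

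Hence $h[Q^c]$ is saturated, and Lemmas 1 and 2 give a finite model of $\varphi$ in $\mathsf X$. By soundness, this applies to every satisfiable formula.

No step of the argument constructs a new action, so it also proves the versions restricted to $S_\chi!$. ∎

### A.3 Proof of Theorem 2 (Upper bounds)

Let $\Sigma$ be the closure of the input $\varphi$, and put $n:=|\Sigma|\le|\varphi|$.

**EXPTIME and 2EXPTIME.** By Section A.1, $\varphi$ is satisfiable iff some saturated restriction of $U$ has a node containing $\varphi$. Starting from $U$, repeatedly delete a node with a demand that is not met among the remaining nodes. The result is saturated or empty, and no node of a saturated restriction is ever deleted. So $\varphi$ is satisfiable iff it belongs to the label of a surviving node.

Each test is a graph reachability problem. For $\mathsf K,\mathsf T,\mathsf B$ there are at most $2^n$ candidate nodes, and for $\mathsf{S5}$ at most $2^n\cdot2^{2^{n+|A|}}$. The time taken is polynomial in these numbers and $|\varphi|$, which gives both bounds.

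**PSPACE.** Let $\varphi\in\mathcal L^-$ and $\mathsf X\in\{\mathsf K,\mathsf T,\mathsf B\}$. Call every node of $U$ *$0$-good*. Call a node *$(k+1)$-good* if each of its demands is met in $U$ by a $k$-good successor. Whether some $n$-good node contains $\varphi$ can be decided in polynomial space, by a recursion of depth $n$ that runs through the types at each level. If $\varphi$ is satisfiable, there is such a node, since the nodes of a saturated restriction are $k$-good for every $k$.

Conversely, suppose that an $n$-good node contains $\varphi$. Form a pseudo-model from the pairs $(t,k)$ with $0\le k\le n$ and $t$ a $k$-good node. Give $(t,k)$ the label $t$. Let $R_H$ relate $(t,k)$ to $(t',k')$ when $R_Htt'$ holds in $U$ and $|k-k'|\le1$. Take $M$ and $\pi$ from Lemma 1, and list $\Sigma$ as $\theta_1,\dots,\theta_n$ by non-decreasing length.

If $\pi x=(t,k)$ and $k\ge m$, then $\theta_m$ holds at $x$ iff $\theta_m\in t$. This follows by induction on $m$, as in Lemma 2. The case $[\sigma]D_G\psi$ of that proof uses two things. The first is the claim for shorter formulas at $x$ and its $R_G$-successors, and all these worlds have level at least $m-1$. The second is that the demand is met at $(t,k)$, which holds because $k\ge1$. So $\varphi$ is true at a world of level $n$.

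**NP.** With one agent, actions change nothing, and $C_a$ is equivalent to $K_a$ on $\mathsf{S5}$. The problem is then satisfiability for the modal logic S5, which is NP-complete (Ladner 1977).

**NEXPTIME.** Let $A=\{a,b\}$, and let $\varphi$ be true somewhere in $M\in\mathsf{S5}$, viewed as a pseudo-model. It suffices to construct a saturated $\mathsf{S5}$-pseudo-model with $2^{O(n^2)}$ nodes, one of which contains $\varphi$. Such a structure can be guessed and checked in exponential time.

*Blocks and exits.* Call the $R_A$-classes of $M$ *blocks*, and write $[w]$ for the block of $w$. Let $e=[\sigma]C_G\psi\in\Sigma$. Since $R_A\subseteq R^\sigma_i$, the formula $e$ has a constant value on each block.

If $e$ is false on a block $c$, let $d_e(c)$ be the least number of changes of block on a $(\sigma,G)$-path from $c$ to a world falsifying $[\sigma]\psi$. Thus $d_e(c)=0$ iff $[\sigma]\psi$ fails somewhere in $c$.

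If $d_e(c)>0$, choose an optimal path and take its first change of block. This is a step $R^\sigma_iwu$ with $i\in G$, $w\in c$ and $u\notin c$. Call $(w,i,u)$ the *$e$-exit* of $c$. Then $e$ is false at $u$, and $d_e([u])<d_e(c)$. Also $\sigma(\{i\},\ell(w),\ell(u))=\{i\}$, since the only other possible value is $A$ and $u\notin c$.

*Profiles.* The *core* of a block $c$ records:

- for each $\theta\in\Sigma$ that fails somewhere in $c$, the type of one chosen world of $c$ at which it fails;
- for each $e$ with $d_e(c)>0$, the pair $(\ell(w),i)$, where $(w,i,u)$ is the $e$-exit of $c$.

A core is thus a pair of partial functions on $\Sigma$. It determines which members of $\Sigma$ hold throughout the block. Every type recorded in a core occurs in every block with that core.

The *profile* of a world is the pair of its type and the core of its block. There are $2^{O(n^2)}$ profiles. Form a set $Y$ of worlds as follows. For each profile occurring in $M$, put in $Y$ one world with that profile. For each such profile and each $e$ absent from its type, also put in $Y$ a world $y$ that minimises $d_e([y])$ among the worlds with that profile.

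*The pseudo-model.* A node is a tuple $(K,L,t,\kappa)$, where $K=R_a(y)$ and $L=R_b(y')$ for some $y,y'\in Y$, and the profile $(t,\kappa)$ occurs both in $K$ and in $L$. Its label is $t$. Two nodes are related:

- by $R_a$ if they share $K$;
- by $R_b$ if they share $L$;
- by $R_A$ if they share $K$, $L$ and $\kappa$.

There are $2^{O(n^2)}$ nodes, and every type occurring in $M$ labels one of them. Conditions (P1) and (P2) are clear, and (P3) for $R_a$ and $R_b$ is inherited from $M$.

For $R_A$, consider profiles $(s,\kappa)$ and $(t,\kappa)$ occurring in $M$. The condition $s\to_At$ asks that $t$ contain certain formulas, which are determined by $s$ alone. These hold throughout the block of a world with profile $(s,\kappa)$. So they hold throughout every block with core $\kappa$, and hence belong to $t$.

*Saturation.* Let $x=(K,L,t,\kappa)$ be a node. Both $K$ and $L$ contain a block with core $\kappa$, so
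$$(K,L,s,\kappa)\text{ is an }R_A\text{-successor of }x\text{ for every type }s\text{ recorded in }\kappa.\tag{3}$$

Let $[\sigma]D_G\psi$ be a demand of $x$. By symmetry, assume that $a\in G$. Take $w\in K$ with profile $(t,\kappa)$, and $u\in R^\sigma_G(w)$ falsifying $[\sigma]\psi$. If $u\in[w]$, then (3) meets the demand. Otherwise $\sigma(G,t,\ell(u))=\{a\}$ and $u\in K$. Let $(t',\kappa')$ be the profile of $u$, and take $y\in Y$ with that profile. Then $(K,R_b(y),t',\kappa')$ meets the demand.

Now fix $e=[\sigma]C_G\psi$, and give a rank $\rho(x)$ to each node $x=(K,L,t,\kappa)$ with $e\notin t$. If $[\sigma]\psi$ fails somewhere in the blocks with core $\kappa$, put $\rho(x):=0$. In this case (3) meets the demand. Otherwise $\kappa$ records a pair $(s,i)$ for $e$. Let $\rho(x)$ be the least value of $d_e$ on the blocks with core $\kappa$ that lie in $K$ (if $i=a$) or in $L$ (if $i=b$).

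Suppose that $\rho(x)>0$ and, by symmetry, that $i=a$. Let $c\subseteq K$ attain the minimum, and let $(w,a,u)$ be its $e$-exit. Then $\ell(w)=s$ and $u\in K$. Let $(t',\kappa')$ be the profile of $u$, and let $y\in Y$ be the world chosen for this profile and $e$. Put $x':=(K,R_b(y),t',\kappa')$. Then $e\notin t'$, and
$$x,\quad(K,L,s,\kappa),\quad x'$$
is a $(\sigma,G)$-path. The blocks $[u]\subseteq K$ and $[y]\subseteq R_b(y)$ both have core $\kappa'$, and $d_e([y])\le d_e([u])$. So, whichever case defines $\rho(x')$,
$$\rho(x')\le d_e([u])<d_e(c)=\rho(x).$$
By induction on the rank, the demand is met. ∎

### A.4 Proof of Theorem 2 (Lower bounds)

**The classes $\mathsf K,\mathsf T,\mathsf B$.** Satisfiability in the basic modal language is PSPACE-hard on these classes (Ladner 1977; Chen and Lin 1994a). Deciding whether $\psi$ is a global consequence of $\theta$ is EXPTIME-hard on each of them (Chen and Lin 1994b). By passing to generated submodels, this consequence holds iff $\theta\wedge C_a\theta\wedge\neg\psi$ is unsatisfiable.

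**Addresses.** On $\mathsf{S5}$, the one-agent case was settled above. The other two cases use Proposition 2, with $I$ a set of *address atoms*. Put
$$\mathit{full}_G:=D_G\bigwedge_{p\in I}\big(\neg\Box_G^{I\setminus\{p\}}p\wedge\neg\Box_G^{I\setminus\{p\}}\neg p\big).$$
Suppose that $\mathit{sharp}$ holds throughout $R_G(w)$. Then $\mathit{full}_G$ says at $w$ that the valuations of $I$ occurring in $R_G(w)$ are closed under flipping any one atom. Equivalently, all valuations of $I$ occur there.

Let $x_1,\dots,x_n\in I$ code a number $x<2^n$, with $x_1$ the least significant bit. For $1\le k\le n+1$, put $I_k:=I\setminus\{x_h\mid h\le k\}$ and
$$\mathit{up}_k:=\bigwedge_{h<k}x_h\wedge\neg x_k,\qquad \mathit{dn}_k:=\bigwedge_{h<k}\neg x_h\wedge x_k,$$
omitting the final conjunct when $k=n+1$. Define
$$\mathit{next}^x_G\gamma:=\bigwedge_k\big(\mathit{up}_k\to\Box^{I_k}_G(\mathit{dn}_k\to\gamma)\big),\qquad \mathit{prev}^x_G\gamma:=\bigwedge_k\big(\mathit{dn}_k\to\Box^{I_k}_G(\mathit{up}_k\to\gamma)\big).$$
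At a world $w$ satisfying $\mathit{sharp}$, the first formula says that $\gamma$ holds at all worlds in $R_G(w)$ where $x$ is greater by one modulo $2^n$ and the other address atoms are unchanged. The second says the same with "smaller" for "greater". All these formulas have polynomial length.

**Two agents.** The following problem is NEXPTIME-hard (Börger et al. 1997, Section 6.1). The input is a finite set of tiles, relations $\mathit{Hor}$ and $\mathit{Ver}$ on it, and a word $d_0\cdots d_{n-1}$ of tiles. The question is whether the torus $(\mathbb Z/2^n\mathbb Z)^2$ has a tiling that respects both relations and has $d_k$ at $(k,0)$ for each $k<n$.

Take $S=\{a,b\}$ and $I=\{x_1,\dots,x_n,y_1,\dots,y_n\}$. Use an atom for each tile, and let $\mathit{one}$ say that exactly one of these atoms holds. Put
$$\mathit{fit}:=\bigwedge_d\Big(d\to\Box^I_ad\ \wedge\ \mathit{next}^x_a\!\!\bigvee_{(d,d')\in\mathit{Hor}}\!\!d'\ \wedge\ \mathit{next}^y_a\!\!\bigvee_{(d,d')\in\mathit{Ver}}\!\!d'\Big),$$
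and consider
$$\mathit{full}_a\wedge K_a\Big(\mathit{sharp}\wedge\mathit{one}\wedge\mathit{fit}\wedge\bigwedge_{k<n}\big((x=k\wedge y=0)\to d_k\big)\Big).$$
If this holds at $w$, then every address occurs in $R_a(w)$, and worlds there with the same address carry the same tile. The remaining conjuncts make this assignment a tiling as required. Conversely, a tiling gives a model on the torus, with $R_a$ universal and $R_b$ the identity.

**Three or more agents.** Alternating exponential space equals 2EXPTIME (Chandra et al. 1981). Fix an alternating machine for a 2EXPTIME-hard problem, normalised as follows.

- It stays within the cells $0,\dots,2^n-1$, where $n\ge2$ is polynomial in the length of the input.
- It halts on every branch.
- Its states are existential, universal, accepting or rejecting.
- Each existential or universal configuration has two successors, given by two transition functions.

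Let $\Lambda$ be the set of cell contents, that is, tape symbols and state–symbol pairs. A configuration is a map $\kappa:\{0,\dots,2^n-1\}\to\Lambda$. For $m=1,2$ there is a function $f_m:\Lambda^3\to\Lambda$ such that the $m$-th successor of a reachable non-halting $\kappa$ is
$$F_m(\kappa):k\mapsto f_m\big(\kappa(k-1),\kappa(k),\kappa(k+1)\big),$$
with indices taken modulo $2^n$. Call a reachable configuration *winning* if the machine accepts from it. Let $\kappa_0$ be the initial configuration.

Take $S=\{a,b,c\}$ and $I=\{x_1,\dots,x_n\}$. For $i\in\{b,c\}$, let $i'$ be the other member of $\{b,c\}$. Use an atom $s^i$ for each $s\in\Lambda$, and let $\mathit{one}_i$ say that exactly one $s^i$ holds. Let $\mathit{ex}^i$, $\mathit{un}^i$ and $\mathit{rej}^i$ be the disjunctions of the $s^i$ in which $s$ carries an existential, a universal and a rejecting state, respectively. Define
$$\begin{aligned}
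\mathit{tape}_i&:=K_i\Big(\mathit{sharp}\wedge\mathit{one}_i\wedge\bigwedge_{s\in\Lambda}(s^i\to\Box^I_is^i)\Big),\\
\mathit{step}_{i,m}&:=D_{bc}\bigwedge_{l,s,r\in\Lambda}\Big(\big(\mathit{prev}^x_i\,l^i\wedge s^i\wedge\mathit{next}^x_i\,r^i\big)\to f_m(l,s,r)^{i'}\Big),\\
\mathit{run}_i&:=K_i\neg\mathit{rej}^i\wedge\Big(\neg K_i\neg\mathit{ex}^i\to\bigvee_{m=1,2}\neg D_{ai}\neg\mathit{step}_{i,m}\Big)\\
&\qquad\qquad\quad\ \wedge\Big(\neg K_i\neg\mathit{un}^i\to\bigwedge_{m=1,2}\neg D_{ai}\neg\mathit{step}_{i,m}\Big).
\end{aligned}$$
Let $\mathit{init}$ be a propositional formula saying that $\kappa_0(x)^b$ holds. It has polynomial length, since all cells beyond the input are blank. The reduction outputs
$$\Phi:=K_b\,\mathit{init}\wedge K_a\Big(\mathit{full}_{bc}\wedge\bigwedge_{i\in\{b,c\}}(\mathit{tape}_i\wedge\mathit{run}_i)\Big).$$

*If $\Phi$ is satisfiable, the machine accepts.* Let $\Phi$ hold at $w_0$, and let $w\in R_a(w_0)$. The formula $\mathit{sharp}$ holds throughout $R_b(w)$ and $R_c(w)$. By $\mathit{full}_{bc}$, every address occurs in the intersection of these two classes. By $\mathit{tape}_i$, there is therefore a unique map $\kappa^i_w:\{0,\dots,2^n-1\}\to\Lambda$ such that the worlds of $R_i(w)$ with address $k$ satisfy the atom $s^i$ for $s=\kappa^i_w(k)$. This map depends only on the class $R_i(w)$. The meaning of $\mathit{prev}$ and $\mathit{next}$, and the presence of all addresses in $R_{bc}(w)$, give
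$$w\Vdash\mathit{step}_{i,m}\quad\text{iff}\quad\kappa^{i'}_w=F_m(\kappa^i_w).\tag{4}$$

Whenever $w\in R_a(w_0)$ and $\kappa^i_w$ is a reachable configuration, it is winning. This follows by induction on the height of its computation tree, for both values of $i$ at once. By $\mathit{run}_i$, the configuration is not rejecting, which settles the halting case. If it is existential, then for some $m$ there is a world $u\in R_{ai}(w)$ satisfying $\mathit{step}_{i,m}$. Here $u\in R_a(w_0)$ and $\kappa^i_u=\kappa^i_w$. By (4), $\kappa^{i'}_u=F_m(\kappa^i_w)$, and this successor is winning by the inductive hypothesis. If the configuration is universal, the same argument applies to both values of $m$. Since $\kappa^b_{w_0}=\kappa_0$, the machine accepts.

*If the machine accepts, $\Phi$ is satisfiable.* Take as worlds all triples $(\kappa,\lambda,k)$ with $\kappa,\lambda$ winning and $0\le k<2^n$. Such a world has address $k$, and its true cell atoms are $\kappa(k)^b$ and $\lambda(k)^c$. Two worlds are related:

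- by $R_b$ if they have the same first component;
- by $R_c$ if they have the same second component;
- by $R_a$ if they are equal or both have address $0$.

Any further agent has the identity relation. All these are equivalence relations, and $R_{abc}$ is the identity. So $\mathit{sharp}$ holds everywhere, and hence so do $\mathit{full}_{bc}$, $\mathit{tape}_b$, $\mathit{tape}_c$ and (4).

Consider a world $w=(\kappa,\lambda,0)$. The configuration $\kappa$ is not rejecting. If it is non-halting and $F_m(\kappa)$ is winning, then $(\kappa,F_m(\kappa),0)$ lies in $R_{ab}(w)$ and satisfies $\mathit{step}_{b,m}$. This happens for some $m$ if $\kappa$ is existential, and for both if it is universal. So $\mathit{run}_b$ holds at $w$, and symmetrically so does $\mathit{run}_c$. Hence $\Phi$ holds at $(\kappa_0,\kappa_0,0)$.

Both reductions run in polynomial time and produce formulas of $\mathcal L_{D,[S_\chi!]}$ with atomic topics. ∎
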